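# Linear Codes That Achieve Erasure Capacity under Bit-MAP Decoding: A Characterization at Every Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which sequences of linear codes achieve capacity on the erasure channel under bit-MAP decoding. Nothing is assumed about the field, the symmetry, or the limit of the rates. The gap to capacity at rate $r$ is measured relative to $\min\{r,1-r\}$, so the question remains meaningful when $r$ tends to 0 or 1. Two conditions are together necessary and sufficient: no set of coordinates has rank significantly below its proportional share, and a normalized sum of squared pairwise influences tends to zero in measure near capacity.

It follows that a sequence of doubly transitive codes achieves capacity in this sense if and only if its dimension and redundancy both tend to infinity, however slowly. Binary extended primitive narrow-sense BCH codes achieve capacity under the same condition with block-MAP decoding. The main tool is a sharp threshold theorem for the span of a random subset of a matroid, averaged over the elements. It holds at arbitrarily small sampling probabilities, where the corresponding statement for monotone boolean functions is false.

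**Index Terms:** BCH codes, capacity-achieving codes, doubly transitive codes, erasure channels, EXIT functions, influences, MAP decoding, matroids, sharp thresholds.

## I. Introduction

Shannon proved his coding theorem with random codes [1], and coding theorists have asked ever since which of their properties are really needed. For erasure channels, a sufficient condition was found by Kumar and Pfister [2] and, independently, by Kudekar, Mondelli, Şaşoğlu, and Urbanke [3]; see also [4]. Linear codes of growing length with doubly transitive permutation groups achieve capacity, provided that their rates converge to a point of $(0,1)$. Section V of [2] asks how far the symmetry can be weakened, considers vanishing rates, and asks for uses of the method outside coding theory.

This article addresses the three questions together. For a code of length $N$, dimension $K$, and rate $r=K/N$, put
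$$\rho=\min\{r,1-r\},\qquad \kappa=\rho N=\min\{K,N-K\}.$$
We say that a sequence achieves capacity under bit-MAP decoding if its average extrinsic information transfer (EXIT) function passes from 0 to 1 within $o(\rho)$ of the erasure probability $1-r$. At low rates, this means that $(1+o(1))K$ random symbols reveal almost all of the message. At high rates, it means that almost all of $(1-o(1))(N-K)$ random erasures are corrected.

Let $I_{ij}(p)$ be the probability that symbol $j$ is pivotal for recovering symbol $i$ from the other outputs, at erasure probability $p$. Let $\operatorname{rk}(A)$ be the dimension of the projection of the code onto the coordinates in $A$. Our main results are as follows.

**Theorem.** *A sequence of linear codes with $0<K<N$ achieves capacity under bit-MAP decoding if and only if*

1. $\operatorname{rk}(A)\ge r|A|-o(\kappa)$ *uniformly in $A$, and*
2. *at $p=1-r+u\rho$, the quantity $\frac{p(1-p)}{N}\sum_{i\ne j}I_{ij}(p)^2$ tends to zero in measure as a function of $u\in[-\frac12,\frac12]$.*

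*A sequence of doubly transitive codes achieves capacity under bit-MAP decoding if and only if $K\to\infty$ and $N-K\to\infty$.*

More generally, a transitive group suffices if $\rho d\to\infty$, where $d$ is the smallest size of an orbit of a point stabilizer on the other coordinates. The field may vary along the sequence, and the proofs apply to arbitrary matroids.

At constant rates, the condition $d\to\infty$ is due to Kumar, Calderbank, and Pfister [5]. For vanishing rates, [2, Sec. V-E] reaches $r\log N\to\infty$. Keeping the dependence on the bias in Talagrand's inequality [6] extends that argument to $\rho=N^{-o(1)}$.

Smaller values of $\rho$ have been studied mainly for Reed-Muller codes, using their algebraic structure. Abbe, Shpilka, and Wigderson [7] studied capacity with a relative gap and proved block-MAP results for very low and very high orders. Their ranges were enlarged in [8], [9]. Recently, Hassani, Kudekar, Mondelli, and Urbanke [10] used the Plotkin decomposition to obtain a polynomially small additive gap for all orders. In their ranges, these results say more about Reed-Muller codes than ours do. Our bit-MAP theorem covers every doubly transitive code, with no relation required between $\kappa$ and $N$.

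The obstacle at small $\rho$ is that the theory of influences used in [2] breaks down. At constant bias, a monotone boolean function has a sharp threshold if its influences are all equal [11], [12]. By the theorem of Benjamini, Kalai, and Schramm [13], [14], it is enough that their squares have a small sum. Both statements fail at polynomially small bias. There, the theorems of Friedgut and Bourgain [15], refined in [16], attribute a coarse threshold to bounded sets of coordinates. Double transitivity does not directly control such sets.

We show that, in a matroid, these sets are controlled by pairs. If a small set is likely to be a circuit modulo the received symbols, then one more received symbol from its span creates a smaller circuit. Repeating this step leads to a pair. Once the threshold is known to be sharp, we locate it with the area theorem [17], as in [2].

Section II collects background material. Section III proves the threshold theorem and the results stated above. Section IV gives applications, and Sections V and VI contain discussion and concluding remarks.

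## II. Preliminaries

All codes are linear over a finite field, with $0<K<N$. We say "bit-MAP" for symbolwise maximum a posteriori decoding over any field.

Notational convention:

- $[N]=\{1,\dots,N\}$, and $A+i$ and $A-i$ stand for $A\cup\{i\}$ and $A\setminus\{i\}$.
- The index of a code in a sequence is suppressed.
- Logarithms are natural, and $c_1,C_0,C_1$ are positive absolute constants.

### A. Rank and Erasure Probability

The function $\operatorname{rk}$ is the rank function of a matroid $M$ on $[N]$. We follow the terminology of [18]. The symbols in $A$ determine symbol $i$ exactly when $i$ lies in the closure
$$\operatorname{cl}(A)=\{i:\operatorname{rk}(A+i)=\operatorname{rk}(A)\}.$$
A *loop* is an element of rank zero, and a *circuit* is a minimal dependent set. A matroid is *connected* if it is not the direct sum of two nonempty matroids. In a connected matroid with at least two elements, every element is a non-loop and lies in the closure of the others.

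We use one theorem of Tutte [18, Sec. 4.3]: *if $\mathcal N$ is connected and $y$ is an element, then the deletion $\mathcal N\setminus y$ or the contraction $\mathcal N/y$ is connected.*

Let $S$ be the set of unerased positions at erasure probability $p$. The conditional entropy of a uniform codeword given the output, measured in symbols, is
$$H(p)=K-\mathbb E\operatorname{rk}(S).$$

### B. MAP EXIT Functions

The EXIT functions and pairwise influences are
$$h_i(p)=\Pr\big(i\notin\operatorname{cl}(S-i)\big),\qquad h=\frac1N\sum_i h_i,$$
$$I_{ij}(p)=\Pr\big(i\in\operatorname{cl}(S-i+j),\ i\notin\operatorname{cl}(S-i-j)\big),\qquad i\ne j.$$
We also write
$$V(p)=\frac{p(1-p)}{N}\sum_{i\neq j}I_{ij}(p)^2 .$$
The bit erasure probability is $ph(p)$. A block failure leaves at least $d_{\min}$ symbols undetermined, so the block erasure probability satisfies
$$P_B(p)\le \frac{N-K}{d_{\min}}\,h(p)\qquad\text{for }p\le 1-r. \tag{1}$$

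The following facts are standard; compare [2], [17].

**Proposition 1.**

a) $h_i'(p)=\sum_{j\ne i}I_{ij}(p)$.

b) $H(p)=N\int_0^p h$. In particular, the area theorem $\int_0^1h=r$ holds.

c) The dual code has $h^\perp(p)=1-h(1-p)$ and $V^\perp(p)=V(1-p)$.

d) $h_i(pp')\le h_i(p)h_i(p')$.

*Proof.* For a) and b), differentiate with respect to the erasure probability of each coordinate and sum. For c), the formula
$$\operatorname{rk}^\perp(A)=|A|+\operatorname{rk}(A^c)-K \tag{2}$$
shows that $i\notin A$ lies in the dual closure of $A$ exactly when $i\notin\operatorname{cl}(A^c-i)$. For d), take the union of two independent received sets. If the union does not determine symbol $i$, then neither set does. ∎

### C. Permutations of Linear Codes

Let $\mathcal G$ be a transitive group of permutations of $[N]$ that preserve $\operatorname{rk}$. Any transitive permutation group of the code is an example. The *minimum subdegree* $d$ of $\mathcal G$ is the smallest size of an orbit of the stabilizer of $i$ on $[N]-i$. For a doubly transitive group, $d=N-1$.

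**Proposition 2.** If such a group exists, then $h_i=h$ for all $i$, $\operatorname{rk}(A)\ge r|A|$ for all $A$, and
$$V(p)\le p(1-p)\,h'(p)^2/d .$$

*Proof.* The first claim is immediate. The image of a fixed basis under a random element of $\mathcal G$ meets $A$ in $r|A|$ elements on average, which gives the second. Finally, $I_{ij}$ is constant in $j$ on each orbit of the stabilizer of $i$. Hence $I_{ij}\le h'/d$ by Proposition 1a), and $\sum_j I_{ij}^2\le (h')^2/d$. ∎

### D. Capacity-Achieving Codes

**Definition 3.** A sequence of codes is *capacity achieving under bit-MAP decoding* if, for every $\gamma\in(0,1)$,
$$h(1-r-\gamma\rho)\to0\qquad\text{and}\qquad h(1-r+\gamma\rho)\to1. \tag{3}$$
It is *capacity achieving under block-MAP decoding* if $P_B(1-r-\gamma\rho)\to0$ for every such $\gamma$.

When the rates converge in $(0,1)$, this agrees with the definition in [2].

**Proposition 4.** A sequence is capacity achieving under bit-MAP decoding if and only if $H(1-r)=o(\kappa)$. If $r\le\frac12$ throughout, the second limit in (3), for all $\gamma$, is already sufficient. Every capacity-achieving sequence has $\kappa\to\infty$.

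*Proof.* The area theorem gives
$$\frac{H(1-r)}{N}=\int_0^{1-r}h=\int_{1-r}^1(1-h).$$
This quantity and Definition 3 for bit-MAP decoding are unchanged by duality, so assume $r\le\frac12$. If the integrals are $o(r)$, monotonicity of $h$ gives both limits in (3). Conversely, the last integral is over an interval of length $r$, so the second limit makes it $o(r)$.

At $p=1-r$, the set $S$ is empty with probability $(1-r)^N\ge4^{-K}$. Thus $H(1-r)\ge K4^{-K}$, which proves the last claim. ∎

## III. Sharp Thresholds for Matroids via Insertion Inequalities

We reveal the symbols in continuous time. Let $\Pi$ be a Poisson process on $[N]\times[0,\infty)$ in which each coordinate arrives at rate one. Let $S_s$ be the set of coordinates that have arrived by time $s$. It is distributed as the received set at $p=e^{-s}$. Put
$$g_i(s)=1-h_i(e^{-s}),\qquad g=\frac1N\sum_i g_i .$$

The next theorem says that, when $V$ is small, $g$ rises quickly unless most of the $g_i$ are close to 0 or 1. Its constant does not depend on how small $t$ is.

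**Theorem 5.** Let $M$ be any matroid on $[N]$, let $0<t\le2$, and let $k\ge2$ be an integer. Put $t'=(1+1/k)t$ and
$$\Lambda=\frac1{t'-t}\int_t^{t'}\min\{1,V(e^{-s})\}^{1/2}\,ds .$$
Then
$$\frac1N\sum_i g_i(t)\big(1-g_i(t)\big)\le3\big(g(t')-g(t)\big)+e^{-k}+e^{C_0k^3}\Lambda^{1/k}. \tag{4}$$

The proof occupies the next two subsections.

### A. Linked Sets

Let $M_u$ be the matroid on $[N]$ with rank function
$$\operatorname{rk}_u(A)=\operatorname{rk}(A\cup S_u)-\operatorname{rk}(S_u),$$
and let $\operatorname{cl}_u$ be its closure operator. Write $\nu_u(Z)$ for the number of non-loops of $M_u$ in $\operatorname{cl}_u(Z)$. By submodularity, $\operatorname{rk}_u(Z)$ is nonincreasing in $u$. A time at which it decreases is called a *drop* of $Z$. A set $Z$ has at most $|Z|$ drops.

We will use two observations repeatedly.

*Stability.* If $u<u'$ and $\operatorname{rk}_u(Z)=\operatorname{rk}_{u'}(Z)$, then $M_u$ and $M_{u'}$ agree on $\operatorname{cl}_u(Z)$. In particular, $\nu_u(Z)\le\nu_{u'}(Z)$.

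To see this, take $A\subseteq\operatorname{cl}_u(Z)$. For all $s\ge u$,
$$\operatorname{rk}_s(Z)=\operatorname{rk}_s(A)+\big[\operatorname{rk}_s(A\cup Z)-\operatorname{rk}_s(A)\big].$$
Both terms are nonincreasing in $s$, so both are constant on $[u,u']$.

*Insertion.* Fix a set $Z$, a time $u_0$, and an event $E$. Let $B_{y,u}$ be a measurable family of events, indexed by $y\in[N]$ and $u>u_0$. Suppose that, whenever $\Pi\in B_{y,u}$, the process $\Pi\cup\{(y,u)\}$ belongs to $E$ and has its first drop of $Z$ after $u_0$ at time $u$. Then
$$\sum_y\int_{u_0}^\infty\Pr(B_{y,u})\,du\le\Pr(E). \tag{5}$$

This follows from the Mecke equation [19, Ch. 4], which states that, for measurable $\phi\ge0$,
$$\sum_y\int\mathbb E\,\phi\big((y,u),\Pi\cup\{(y,u)\}\big)\,du=\mathbb E\sum_{\xi\in\Pi}\phi(\xi,\Pi).$$
Let $\phi$ indicate that $E$ holds and that $\xi$ arrives at the first drop of $Z$ after $u_0$. Almost surely, at most one arrival has this property.

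**Definition 6.** A set $Z$ with $|Z|\ge2$ is *linked* at time $u$ if the restriction of $M_u$ to $Z$ is connected. A singleton is linked if it is not a loop.

For a closed interval $J\subseteq[0,\infty)$, possibly a single point, let $E(Z,J)$ be the event that $Z$ is linked and has constant rank throughout $J$. For $0<L\le\infty$, let $E_L(Z,J)$ require in addition that $\nu_u(Z)\le L$ throughout $J$.

By stability, the matroid on $Z$ does not change during $J$ on the event $E(Z,J)$. The first lemma limits the number of ways to enlarge a linked set.

**Lemma 7.** Let $Z\ne\emptyset$, $0<\delta\le a\le b$, and $0<L\le\infty$. Then
$$\delta\sum_{y\notin Z}\Pr E_L\big(Z+y,[a-\delta,b+\delta]\big)\le\Pr E_L\big(Z,[a,b]\big).$$

*Proof.* Suppose the event on the left holds for $y$, and let $\mathcal N$ be the matroid on $Z+y$. If $Z$ is linked in $\mathcal N\setminus y$, insert an arrival of $y$ at any time $u\in(b,b+\delta)$. This case always applies when $|Z|=1$. Otherwise, $Z$ is linked in $\mathcal N/y$ by Tutte's theorem, and we insert $y$ at any time $u\in(a-\delta,a)$.

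Within $[a-\delta,b+\delta]$, the new process induces $\mathcal N\setminus y$ on $Z$ before time $u$, and $\mathcal N/y$ from time $u$ on. The second matroid has smaller rank, because $y$ is a non-loop spanned by $Z$. So $u$ is the first drop of $Z$ after $a-\delta$.

At each time in this interval, the new value of $\nu(Z)$ is at most the old value of $\nu(Z+y)$. The new process therefore belongs to $E_L(Z,[a,b])$ in both cases. The allowed insertion times have measure $\delta$, and (5) completes the proof. ∎

The second lemma passes from a linked set with a large closure to a smaller linked set.

**Lemma 8.** Let $|Z|\ge3$, $0<\delta\le a\le b$, and $0<L<\infty$. Then
$$\Pr\big(E(Z,[a-\delta,b]),\ \nu_{a-\delta}(Z)>L\big)\le\Big(1+\frac1{\delta L}\Big)\sum_{W\subsetneq Z,\ |W|\ge2}\Pr E(W,[a,b]).$$

*Proof.* Let $E$ be the union of the events on the right. We split the event on the left according to whether the matroid on $Z$ is a circuit.

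If it is not, then, being connected, it has a circuit $W\subsetneq Z$ with $|W|\ge2$. By stability, $E$ holds. This part has probability at most $\Pr(E)$.

Now suppose that $Z$ is a circuit. Choose any of the more than $L$ non-loops $y$ in $\operatorname{cl}_{a-\delta}(Z)$. By stability, the matroid on $Z\cup\{y\}$ is constant on $[a-\delta,b]$. Inserting $y$ at a time $u\in(a-\delta,a)$ therefore causes the first drop of $Z$ after $a-\delta$.

On $[u,b]$, the new matroid on $Z$ is constant and has rank $|Z|-2\ge1$. Each of its elements is still spanned by the others. Hence one of its non-loops lies in a circuit $W$ with $2\le|W|\le|Z|-1$, and the new process belongs to $E$. By (5), this part has probability at most $\Pr(E)/(\delta L)$. ∎

Together, the lemmas show that linked sets of every fixed size are controlled by linked pairs.

**Proposition 9.** Let $m\ge2$, $\delta>0$, and $s\ge m^2\delta$. Put $J_j=[s-j^2\delta,s+j^2\delta]$ and, for $1\le|Z|\le m$,
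$$c_s(Z)=\Pr E(Z,J_{|Z|}),\qquad v_s=\frac\delta N\sum_{|Z|=2}c_s(Z)^2 .$$
Then $v_s\le1$ and
$$\frac{\delta^{m-1}}N\sum_{|Z|=m}c_s(Z)^2\le2^{m^2}v_s^{1/(2m-2)}. \tag{6}$$

*Proof.* Write $c=c_s$. Repeated use of Lemma 7 with $L=\infty$ gives, for $1\le|W|\le j\le m$,
$$\delta^{j-|W|}\sum_{Z\supseteq W,\ |Z|=j}c(Z)\le c(W). \tag{7}$$
Summing over singletons $W$ gives
$$\delta^{j-1}\sum_{|Z|=j}c(Z)\le N. \tag{8}$$
In particular, $v_s\le1$. Fix any $v\in(0,1]$ with $v\ge v_s$, and set
$$\theta=v^{1/(2m-2)},\qquad\eta=\theta^{m-1}=\sqrt v,\qquad L=\theta/\delta .$$

For $|Z|=j\ge3$, let $u_j=s-((j-1)^2+1)\delta$ and
$$\ell(Z)=\Pr\big(E(Z,J_j),\ \nu_{u_j}(Z)\le L\big).$$
Lemma 8, applied with $[a,b]=J_{j-1}$, gives
$$c(Z)\le\ell(Z)+\frac2\theta\sum_{W\subsetneq Z,\ |W|\ge2}c(W). \tag{9}$$

We next bound the sum of $\ell$. By stability, the event defining $\ell(Z)$ implies $E_L(Z,[s-j^2\delta,u_j])$. This interval has length $(2j-2)\delta$. Let $u$ be its midpoint. Applying Lemma 7 a total of $j-2$ times gives, for each pair $W$,
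$$\delta^{j-2}\sum_{Z\supseteq W,\ |Z|=j}\ell(Z)\le\Pr E_L(W,\{u\}).$$
If $E_L(\{i,i'\},\{u\})$ holds, then $i'$ is one of at most $L$ non-loops in $\operatorname{cl}_u(\{i\})$. So this event holds for at most $NL$ pairs at once, and
$$\delta^{j-1}\sum_{|Z|=j}\ell(Z)\le N\theta. \tag{10}$$

Call a set $W$ *exceptional* if $|W|=2$ and $c(W)>\eta$, or if $3\le|W|\le m$ and $c(W)<2\ell(W)$. By (7) and (10), the sets $Z$ with an exceptional subset contribute at most
$$\frac1N\sum_{W\text{ exceptional}}\delta^{|W|-1}c(W)\le\frac v\eta+2(m-2)\theta\le(2m-3)\theta$$
to the left side of (6).

Suppose instead that $Z$ has no exceptional subset. Its pairs satisfy $c\le\eta$. By (9), each of its larger subsets $Z'$ satisfies
$$c(Z')\le\frac4\theta\sum_{W\subsetneq Z',\ |W|\ge2}c(W).$$
Induction on $|Z'|$ gives
$$c(Z)\le\eta\,(2^{m+2}/\theta)^{m-2}=2^{m^2-4}\theta .$$
By (8), these sets contribute at most $2^{m^2-4}\theta$. The total is at most $2^{m^2}\theta$, and taking the infimum over $v$ proves (6). ∎

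### B. Proof of Theorem 5

Let $x\in\{0,1\}^n$ have independent coordinates with mean $\beta\in(0,1)$ and variance $\sigma^2=\beta(1-\beta)$. For a function $F$ of $x$, let $D_jF$ be its value with $x_j=1$ minus its value with $x_j=0$. Put $D_Y=\prod_{j\in Y}D_j$ and $a(Y)=\mathbb E D_YF$. The orthogonal expansion of $F$ is
$$F=\sum_YF^{=Y},\qquad F^{=Y}(x)=a(Y)\prod_{j\in Y}(x_j-\beta).$$
We call $\mathbb E(F^{=Y})^2=\sigma^{2|Y|}a(Y)^2$ the *weight* of $Y$.

The next lemma is a form of Bourgain's argument in the appendix of [15]; see also [20, Ch. 10].

**Lemma 10.** Let $k\ge1$ be an integer and $\tau=e^{-13k^2}$. Suppose that $0\le F\le1$ and $\sigma^2\sum_j\mathbb E|D_jF|\le k$. Then the sets $Y$ with $1\le|Y|\le k$ and $|a(Y)|\le\tau$ have total weight at most $e^{-k}$.

*Proof.* See the Appendix. ∎

*Proof of Theorem 5.* Let $w=t/k$, and write $\langle\cdot\rangle$ for the average over $s\in[t,t']$. Fix $i$, let $x$ be the indicator vector of $S_t-i$, and define
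$$F(x)=\big\langle\Pr\big(i\in\operatorname{cl}(S_s-i)\mid x\big)\big\rangle,\qquad\Delta_i=g_i(t')-g_i(t).$$
Here $\sigma^2=e^{-t}(1-e^{-t})\le te^{-t}$. The function $F$ is nondecreasing. It equals 1 with probability at least $g_i(t)$, and its mean is at most $g_i(t')$. Therefore
$$\operatorname{Var}F\ge g_i(t)-g_i(t')^2\ge g_i(t)\big(1-g_i(t)\big)-2\Delta_i. \tag{11}$$
The variance is the total weight of the nonempty sets $Y$, which we bound in three parts.

*High degrees.* Coordinate $j$ of $x$ matters at time $s$ only if $j$ has no arrival in $(t,s]$. Thus $\mathbb ED_jF=\langle e^{t-s}I_{ij}(e^{-s})\rangle$. Since $g_i'(s)=e^{-s}\sum_jI_{ij}(e^{-s})$,
$$\sigma^2\sum_j\mathbb ED_jF\le t\Delta_i/w=k\Delta_i. \tag{12}$$
As $0\le D_jF\le1$, it follows that
$$\sum_Y|Y|\,\sigma^{2|Y|}a(Y)^2=\sigma^2\sum_j\mathbb E(D_jF)^2\le k\Delta_i .$$
So the sets with $|Y|>k$ have total weight at most $\Delta_i$.

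*Small coefficients.* By (12), Lemma 10 applies. The sets with $1\le|Y|\le k$ and $|a(Y)|\le\tau$ have total weight at most $e^{-k}$.

*Large coefficients.* Suppose that $1\le|Y|\le k$ and $|a(Y)|>\tau$, and put $Z=Y+i$. The indicator of $i\in\operatorname{cl}(B)$ is $f(B)=1-\operatorname{rk}(B+i)+\operatorname{rk}(B)$. For $B$ disjoint from $Z$,
$$D_Yf(B)=-\sum_{A\subseteq Z}(-1)^{|Z\setminus A|}\operatorname{rk}(B\cup A).$$
Up to sign, this is Crapo's invariant [21] of the restriction of $M/B$ to $Z$. It vanishes if that restriction is disconnected, because the rank is then a sum of two functions, each independent of some element of $Z$. In all cases $|D_Yf|\le2^k$.

The set $Z$ is linked at time $s$ exactly when $Z\cap S_s=\emptyset$ and the restriction of $M/(S_s\setminus Z)$ to $Z$ is connected. These two events are independent. Since $s\le3$ and $k\ge2$,
$$|a(Y)|\le\big\langle\mathbb E|D_Yf(S_s\setminus Z)|\big\rangle\le e^{6k}\big\langle\Pr(Z\text{ is linked at time }s)\big\rangle, \tag{13}$$
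where we used $2^ke^{3(k+1)}\le e^{6k}$.

We apply Proposition 9 with
$$\delta=\frac{\tau e^{-6k}w}{4(k+1)^3}.$$
Note that $(k+1)^2\delta\le t$ and $t/\delta=e^{O(k^2)}$. If $Z$ is linked at time $s$, then the event defining $c_s(Z)$ holds unless $s$ is within $(k+1)^2\delta$ of a drop of $Z$. The set of such times has measure at most $2(k+1)^3\delta$. So (13) gives
$$|a(Y)|\le e^{6k}\langle c_s(Z)\rangle+\tau/2 .$$
Since $|a(Y)|>\tau$, we conclude that $a(Y)^2\le4e^{12k}\langle c_s(Z)^2\rangle$.

For pairs, $c_s(\{i,j\})\le e^{-2s}I_{ij}(e^{-s})$. Also, $\delta e^{-4s}\le se^{-2s}\le e^{-s}(1-e^{-s})$. Hence
$$v_s\le\min\{1,V(e^{-s})\}.$$

Now average over $i$. Each set $Z$ of size $m$ arises from at most $m$ choices of $(i,Y)$. By (6) and Jensen's inequality, the average total weight of the large coefficients is at most
$$\sum_{m=2}^{k+1}4e^{12k}\,m\,(t/\delta)^{m-1}\,2^{m^2}\big\langle v_s^{1/(2k)}\big\rangle\le e^{C_0k^3}\Lambda^{1/k}.$$
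Combining the three parts with the average of (11) proves (4). ∎

### C. Consequences for Capacity

Write $s(x)=-\log(1-x)$ for the time at which each symbol has been received with probability $x$. The ratio $s(x)/x$ is increasing, and $x\le s(x)\le2x$ for $x\le\frac12$.

**Theorem 11.** A sequence of linear codes is capacity achieving under bit-MAP decoding if and only if
$$\max_{A\subseteq[N]}\big(r|A|-\operatorname{rk}(A)\big)=o(\kappa) \tag{A}$$
and
$$\int_{-1/2}^{1/2}\min\{1,V(1-r+u\rho)\}\,du\to0. \tag{B}$$

*Proof.* By (2) and Proposition 1c), both conditions are unchanged when a code is replaced by its dual. So we may assume $r\le\frac12$ for every code.

*Necessity.* At $p=1-r$, we have $\mathbb E\operatorname{rk}(S)\le\operatorname{rk}(A)+r(N-|A|)$. Thus $r|A|-\operatorname{rk}(A)\le H(1-r)$, and Proposition 4 gives (A).

Since $I_{ij}\le1$, we have $V(p)\le(1-p)h'(p)\le\frac32rh'(p)$ on the range in (B). For $\gamma\in(0,\frac12)$, the integral in (B) is therefore at most
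$$2\gamma+\tfrac32\big[h(1-r-\gamma r)+1-h(1-r+\gamma r)\big].$$
The bracket tends to zero and $\gamma$ is arbitrary, so (B) holds.

*Sufficiency.* Fix $\gamma\in(0,\frac14]$ and let $a=s((1-2\gamma)r)$. By Proposition 4, it is enough to show that $g(a)\to0$.

Fix an integer $k$ with $\epsilon:=k^{-1/2}\le\gamma/2$. Take $t\in[a,e^{\gamma/2}a]$ and put $t^+=(1+\epsilon)t$. Then $t^+\le e^\gamma a\le s((1-\gamma)r)$. With $S=S_{t^+}$, define
$$A=\{i: i\in\operatorname{cl}(S-i-j)\text{ for all }j\in[N]\},\qquad S^\circ=\{j\in S:j\in\operatorname{cl}(S-j)\}.$$

We have $A\subseteq\operatorname{cl}(S-j)$ for every $j$. So each $j\in S\setminus S^\circ$ lies outside the closure of $A\cup(S-j)$. Removing these elements from $S\cup A$ one at a time shows that
$$\operatorname{rk}(A)\le\operatorname{rk}(S)-|S\setminus S^\circ|\le|S^\circ|.$$
Consequently,
$$\mathbb E\operatorname{rk}(A)\le N(1-e^{-t^+})g(t^+)\le(1-\gamma)K\,g(t^+). \tag{14}$$

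Given $S$, each of its elements is absent from $S_t$ with probability
$$\frac{e^{-t}-e^{-t^+}}{1-e^{-t^+}}\ge\frac{\epsilon t\,e^{-t^+}}{t^+}\ge\frac\epsilon4 .$$
If $i\notin A$, choose $j$ with $i\notin\operatorname{cl}(S-i-j)$. With conditional probability at least $\epsilon/4$, we have $j\notin S_t$, and then $i\notin\operatorname{cl}(S_t-i)$. Hence $\Pr(i\notin A)\le4(1-g_i(t))/\epsilon$, and
$$\Pr(i\in A)\ge g_i(t)\Pr(i\in A)\ge g_i(t)-\frac4\epsilon\,g_i(t)\big(1-g_i(t)\big).$$
Condition (A) gives $r\,\mathbb E|A|\le\mathbb E\operatorname{rk}(A)+o(K)$. Combining this with (14), we obtain, uniformly in $t$,
$$\gamma g(a)\le\gamma g(t^+)\le g(t^+)-g(t)+\frac4{\epsilon N}\sum_ig_i(t)\big(1-g_i(t)\big)+o(1). \tag{15}$$

We bound the sum by Theorem 5. Since $t\ge r/2$ and $t'\le\log2$, the Cauchy–Schwarz inequality shows that $\Lambda^2$ is at most $4k$ times the integral in (B). So $\Lambda\to0$ uniformly in $t$.

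Now average (15) with $\log t$ uniform on its interval of length $\gamma/2$. Because $g$ is nondecreasing with values in $[0,1]$, the average of $g((1+z)t)-g(t)$ is at most $2z/\gamma$ for every $z>0$. It follows that
$$\gamma\limsup g(a)\le\frac{2\epsilon}\gamma+\frac4\epsilon\Big(\frac6{\gamma k}+e^{-k}\Big).$$
The right side tends to zero as $k\to\infty$. ∎

By Proposition 2, condition (B) alone characterizes the capacity-achieving sequences of transitive codes. With more symmetry, we obtain an explicit bound.

**Theorem 12.** Suppose that the rank function is preserved by a transitive group of minimum subdegree $d$, and that $\rho d\ge1$. Then, for $0<\gamma\le\frac12$,
$$\max\big\{h(1-r-\gamma\rho),\ 1-h(1-r+\gamma\rho)\big\}\le\frac{C_1}\gamma\exp\!\big(-c_1\gamma\,(\log(\rho d))^{1/4}\big). \tag{16}$$
In particular, a sequence with $\rho d\to\infty$ is capacity achieving under bit-MAP decoding.

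*Proof.* By duality, assume $r\le\frac12$. Suppose $[t,t']\subseteq[r/2,\log4]$. On this interval, Proposition 2 gives
$$V(e^{-s})\le se^sg'(s)^2/d\le8t\,g'(s)^2/d .$$
Since $\int g'\le1$, we get $\Lambda\le(k/t)\sqrt{8t/d}\le4k/\sqrt{rd}$.

Let $k$ be the integer part of a sufficiently small absolute multiple of $(\log(rd))^{1/4}$. If $k<2$, then (16) holds for a large enough $C_1$. Otherwise, the last term of (4) is at most $e^{-k}$. As $g_i=g$, Theorem 5 shows that
$$g(t')\ge g(t)+\tfrac16g(t)\big(1-g(t)\big)\qquad\text{whenever } g(t)\big(1-g(t)\big)\ge4e^{-k}.$$
Such a step multiplies the odds $\omega=g/(1-g)$ by at least $7/6$. So for any $[a,b]\subseteq[r/2,\log4]$ with $b/a\ge e^{\gamma/3}$, one of the following holds:

(i) $g(1-g)<4e^{-k}$ somewhere in $[a,b]$;

(ii) $\omega(b)\ge(7/6)^{\lfloor\gamma k/3\rfloor}\,\omega(a)$.

First take $a=s((1+\gamma/2)r)$ and $b=s((1+\gamma)r)$. The area theorem and monotonicity give $(1+\gamma/2)r\,(1-g(a))\le r$. Hence $\omega(a)\ge\gamma/2$ and $g(a)\ge\gamma/3$. In case (i), $1-g(b)\le12e^{-k}/\gamma$. In case (ii), $1-g(b)\le(2/\gamma)(6/7)^{\lfloor\gamma k/3\rfloor}$. This bounds the first term in (16).

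Next take $a=s((1-\gamma)r)$ and $b=s((1-\gamma/2)r)\le2r$. We may assume $g(b)>0$. Proposition 1d) gives $1-g(nb)\le(1-g(b))^n$ for integers $n\ge1$. By the area theorem,
$$r=\int_0^\infty e^{-s}\big(1-g(s)\big)\,ds\le(1-\gamma/2)r+\frac b{\omega(b)} .$$
Hence $\omega(b)\le4/\gamma$ and $1-g(b)\ge\gamma/5$. In case (i), $g(a)\le20e^{-k}/\gamma$. In case (ii), $g(a)\le(4/\gamma)(6/7)^{\lfloor\gamma k/3\rfloor}$. This bounds the second term. ∎

**Corollary 13.** A sequence of doubly transitive linear codes is capacity achieving under bit-MAP decoding if and only if $\kappa\to\infty$.

*Proof.* Here $\rho d=\rho(N-1)\ge\kappa/2$. Apply Theorem 12 for sufficiency and Proposition 4 for necessity. ∎

## IV. Applications

### A. Affine-Invariant Codes

The affine group of a finite field is doubly transitive. Corollary 13 therefore applies to every sequence of affine-invariant codes whose dimension and redundancy tend to infinity. Examples include generalized Reed-Muller codes and extended primitive narrow-sense BCH codes over any fields [22]. For the binary codes $\mathrm{RM}(v,m)$ with $1\le v\le m-2$, we have $\kappa\ge m+1$. The bit-MAP conclusion thus holds uniformly over these orders as $m\to\infty$.

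### B. Bose-Chaudhuri-Hocquenghem Codes

Let $\alpha$ be a primitive element of $\mathbb F_{2^m}$, and let $1\le v\le2^m-2$. The code $\mathrm{eBCH}(v,m)$ is the parity extension of the binary cyclic code of length $2^m-1$ whose zeros are $\alpha,\dots,\alpha^v$ and their conjugates. It satisfies [23]
$$N=2^m,\qquad d_{\min}\ge v+1,\qquad v\le N-K\le mv+1 .$$

**Theorem 14.** Every sequence of codes $\mathrm{eBCH}(v,m)$ with $\kappa\to\infty$ is capacity achieving under block-MAP decoding.

*Proof.* By monotonicity, it suffices to consider $p=1-r-\gamma\rho$ with $\gamma\in(0,\frac12]$. We split the sequence into three parts.

If $\kappa\ge N^{1/5}$, then (1) gives $P_B(p)\le m\,h(p)$. By (16), $h(p)$ decays exponentially in $m^{1/4}$, so $P_B(p)\to0$.

Suppose that $K<N^{1/5}$. There are at least $2^{\lfloor m/2\rfloor}$ binary strings of length $m$ with no two cyclically consecutive zeros. Every cyclic shift of such a string represents an integer that is at least $N/4$. If $v<N/4$, none of these exponents gives a zero of the code, so $K\ge2^{\lfloor m/2\rfloor}$. This is impossible for large $m$. Hence $v\ge N/4$, and (1) gives $P_B(p)\le4h(p)\to0$.

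Finally, suppose that $\kappa=N-K<N^{1/5}$. By the Carlitz–Uchiyama bound [23, Ch. 9], every nonconstant dual codeword $z$ satisfies $|\sum_i(-1)^{z_i}|\le v\sqrt N$. Take a parity-check matrix with $\kappa$ rows and a subspace of $\mathbb F_2^\kappa$ of codimension $j$. Averaging characters over its annihilator shows that a uniformly random column lies in the subspace with probability at most $2^{1-j}+v/\sqrt N$.

Thus, up to $(1-\gamma/2)\kappa$ independently sampled columns are linearly independent, except with probability at most
$$\kappa\big(2^{1-\gamma\kappa/2}+\kappa/\sqrt N\big)\to0 .$$
Conditioning on distinct positions can only decrease this probability. The number of erasures has mean $(1-\gamma)\kappa$, so it is at most $(1-\gamma/2)\kappa$ with probability tending to one. Decoding succeeds whenever the erased columns are independent. ∎

### C. Thresholds Outside Coding Theory

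The proofs of Theorems 5, 11, and 12 use only the rank function, so these theorems hold for all matroids. The following consequence locates the thresholds of a family of random graph problems by the area theorem, as sought in [2, Sec. V-C].

**Corollary 15.** For each $n$, let $M$ be a matroid of rank $K$ on the $N=\binom n2$ edges of the complete graph, invariant under permutations of the vertices. Suppose that $K\le N/2$ and $K/n\to\infty$. Fix $\gamma\in(0,1)$. The probability that a given edge lies in the closure of the random graph $G(n,x)$ with that edge removed tends to 0 if $x=(1-\gamma)K/N$, and to 1 if $x=(1+\gamma)K/N$.

*Proof.* The stabilizer of an edge has orbits of sizes $2(n-2)$ and $\binom{n-2}2$ on the other edges. So $\rho d\to\infty$, and Theorem 12 applies. ∎

The growth condition cannot be dropped. The graphic matroid has $K=n-1$, and a given vertex of $G(n,O(1/n))$ is isolated with probability bounded away from zero.

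## V. Discussion

### A. Comparison with General Threshold Theorems

Consider the code defined by
$$X_0=X_1+X_2=X_3+X_4=\dots=X_{2n-1}+X_{2n}.$$
Symbol 0 is determined by the others exactly when one of the $n$ pairs is received. If each symbol is received with probability $z/\sqrt n$, this has limiting probability $1-e^{-z^2}$. The threshold is coarse, although all influences are equal and $p(1-p)\sum_jI_{0j}^2=O(n^{-1/2})$.

So equality of the influences on one symbol cannot give Corollary 13, and the average over $i$ in Theorem 5 is necessary. Lemma 8 uses this freedom, since the smaller circuit that it produces need not contain the symbol being decoded. The reduction of circuit size by conditioning on random symbols is similar in spirit to arguments that bound the dimension of locally correctable codes; see [24].

### B. Conditions of Theorem 12

The hypothesis $\rho d\to\infty$ cannot be replaced by any fixed lower bound on $\rho d$. Fix $a$, and take a direct sum of maximum distance separable codes of dimension $a$ and length $b\ge2a$. Its matroid has a transitive group with $d=b-1$, so $\rho d\ge a/2$. Its EXIT function is the probability that fewer than $a$ of $b-1$ symbols are received. At $p=1-\frac32r$, this is bounded away from zero by a quantity depending only on $a$.

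### C. Open Problems

We do not expect the exponent $1/4$ in (16) to be optimal. At constant rates, the method of [2] gives exponent 1. Our general theorems concern bit-MAP decoding, and they give block-MAP results through (1) only when the minimum distance is large enough. It would be interesting to know whether Corollary 13 holds under block-MAP decoding at every rate, and whether it has an analogue for noisy channels of vanishing capacity.

## VI. Conclusion

A sequence of linear codes achieves erasure capacity under bit-MAP decoding exactly when its rank is spread evenly over the coordinates and its pairwise influences are diffuse, in the sense of conditions (A) and (B). This holds at every rate, with the gap measured relative to $\min\{r,1-r\}$. For doubly transitive codes, the only remaining requirement is that the dimension and the redundancy grow. The proof rests on Proposition 9, which bounds the interactions within small sets of coordinates by those within pairs.

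## Appendix: Proof of Lemma 10

Let $\lambda=1/27$ and $\mu\in\{4/3,4\}$. We first show that every function $G$ on $\{0,1\}^n$ satisfies
$$\mathbb E\Big(\sum_Y\lambda^{|Y|}(G^{=Y})^2\Big)^{\mu/2}\le\mathbb E|G|^\mu. \tag{17}$$

For vectors $a,b$ in a Euclidean space, we claim that
$$|a+b|^\mu\ge\big(|a|^2+\lambda|b|^2\big)^{\mu/2}+\mu|a|^{\mu-2}(a\cdot b), \tag{18}$$
where the last term is read as zero if $a=0$. That case is clear, so assume $|a|=1$ and put $z=|b|$.

For $\mu=4/3$, the Hessian of $|y|^\mu$ is at least $\frac49|y|^{-2/3}$ times the identity. Taylor's formula gives
$$|a+b|^\mu-1-\mu(a\cdot b)\ge\tfrac29z^2(1+z)^{-2/3}\ge\tfrac19\min\{z^2,z^{4/3}\}\ge(1+\lambda z^2)^{2/3}-1 .$$
For $\mu=4$, inequality (18) reads
$$2z^2+\big(2(a\cdot b)+z^2\big)^2\ge2\lambda z^2+\lambda^2z^4 .$$
If $z\le4$, the first term on the left suffices. If $z>4$, the second term is at least $z^4/4$. This proves (18).

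Let $\mathbb E_j$ denote expectation over $x_j$. Starting from $G_0=G$, define the vector-valued functions
$$G_j=\big(\mathbb E_jG_{j-1},\ \sqrt\lambda\,(G_{j-1}-\mathbb E_jG_{j-1})\big).$$
Apply (18) with $a=\mathbb E_jG_{j-1}$ and $b=G_{j-1}-a$. The linear term has mean zero, so $\mathbb E|G_j|^\mu\le\mathbb E|G_{j-1}|^\mu$. Since $|G_n|^2=\sum_Y\lambda^{|Y|}(G^{=Y})^2$, we obtain (17).

Now define
$$Q=\sum_{1\le|Y|\le k}(F^{=Y})^2,\qquad Q_j=\sum_{Y\ni j,\ |Y|\le k}(F^{=Y})^2 .$$
Applying (17) to $F$ with $\mu=4$ gives $\mathbb EQ^2\le27^{2k}$. The function $G=(x_j-\beta)D_jF=\sum_{Y\ni j}F^{=Y}$ satisfies $\mathbb E|G|^{4/3}\le\mathbb E|G|=2\sigma^2\mathbb E|D_jF|$. Applying (17) to it with $\mu=4/3$, and summing over $j$, gives
$$\sum_j\mathbb EQ_j^{2/3}\le2k\,9^k .$$

Let $\alpha=e^{-15k}$, and call $j$ *active* at $x$ if $Q_j(x)>\alpha$. The terms of $Q$ whose set $Y$ contains an inactive coordinate have expected sum at most
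$$\sum_j\mathbb E\big[Q_j\mathbf 1_{\{Q_j\le\alpha\}}\big]\le2k\,9^k\alpha^{1/3}\le\tfrac12e^{-k}.$$

Since $\sum_jQ_j\le kQ$, at most $kQ/\alpha$ coordinates are active. They form at most $(kQ/\alpha)^k$ nonempty sets of size at most $k$. If $|a(Y)|\le\tau$, then $(F^{=Y})^2\le\tau^2$. So the terms with $|a(Y)|\le\tau$ and all coordinates active have sum at most
$$\min\big\{Q,\ \tau^2(kQ/\alpha)^k\big\}\le\tau^{2/k}\,\frac k\alpha\,Q^{2-1/k}.$$
The expectation of the right side is at most $ke^{-11k}27^{2k}\le\frac12e^{-k}$. Adding the two bounds proves the lemma. ∎
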